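# Certifying memorization failure of treelike sign perceptron networks with one hidden layer – sharp polynomial thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider *treelike committee machines* (TCM) with $n$ inputs and a fixed odd number $d$ of hidden *sign* perceptrons. Random Duality Theory (RDT) shows that such a network is very unlikely to memorize more than $\hat c(d)n$ Gaussian patterns. It gives no proof of failure for any particular data set. We ask how many patterns are needed before such a proof can be computed from the data. For a single perceptron, linear programming supplies one as soon as the capacity is exceeded. For committees, we answer the question in the low-degree polynomial model of refutation. The threshold is $n^{2+o(1)}$ for three hidden neurons and $n^{3+o(1)}$ for five. As $d$ grows, its exponent is
$$(1+o(1))\sqrt{\frac{\pi d}{2\ln 2}}.$$
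Above the threshold a spectral algorithm succeeds, and below it no polynomial of degree $n^{o(1)}$ does. The main step is a sharp solution of a moment problem: a random vector in $\mathbb R^d$ that always has a majority of positive coordinates can match the Gaussian moments up to order $(1+o(1))\sqrt{2\pi d/\ln 2}$, and no further.

**Index Terms: Multi-layer neural networks; Capacity; Certification; Polynomial duality.**

## 1 Introduction

The memory capacity of a neural network separates the sample sizes at which training can succeed from those at which it cannot. Someone whose training run has failed would like to know more, namely that no weights exist for the data set at hand. For a single perceptron, convex duality provides such a guarantee.

For treelike committees, Stojnic [19] bounds the capacity by passing from a Lagrangian to a *random* dual, and closes by noting that strong random duality is not available. We study the deterministic side of that remark: how far above the capacity must one go before the data set itself yields a certificate of failure?

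### 1.1 Model, mathematical setup, and relevant prior work

Let $n=d\delta$, and split each input $x\in\mathbb R^n$ into blocks $x^{(1)},\dots,x^{(d)}\in\mathbb R^\delta$. The weights are unit vectors $\mathbf z=(\mathbf z^{(1)},\dots,\mathbf z^{(d)})$ in $\mathbb R^\delta$. The hidden neurons receive the fields $g(x,\mathbf z)=(\langle x^{(j)},\mathbf z^{(j)}\rangle)_{j\le d}$, and the output is $\operatorname{sign}(\sum_j\operatorname{sign}g_j)$.

**Structural (network architecture) assumptions:** As in [19], $d$ is odd, the thresholds are zero, and the output weights equal one. Unless stated otherwise, $d\ge3$. We let $n\to\infty$ with $d$ fixed, and then study how the resulting exponents depend on $d$.

**Technical (data related) assumptions:** The rows $x_1,\dots,x_m$ of $X\in\mathbb R^{m\times n}$ are independent standard Gaussian vectors. The network is odd, so all labels may be taken to be $+1$. Put
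$$K=\{g\in\mathbb R^d:\ \text{at least }(d+1)/2\text{ coordinates of }g\text{ are nonnegative}\}.$$
We call $X$ *memorizable* if some $\mathbf z$ has $g(x_i,\mathbf z)\in K$ for all $i$. The convention for $\operatorname{sign}0$ is immaterial: our certificates exclude the closed cone $K$, and our hard instances use only its interior.

**Certificates:** We use the definition of Kothari, Vempala, Wein, and Xu [12, Definition 2.11]. A *certificate of degree $D$* is a sequence of polynomials $f=f_n$ in the entries of $X$, of degree at most $D=D_n$, such that
$$f(X)\ge1\ \text{ for every memorizable }X,\qquad \mathbb Ef(X)^2\to0. \tag{1}$$
The inequality $f(X)<1$ then proves that $X$ is not memorizable, and it holds with probability tending to one. The usual spectral refutations fit this model with $D=O(\log n)$.

**Relevant prior work:**

*Capacity.* A single perceptron stores $2n$ patterns [4]. For committees, counting gives the upper bound $O(n\log d)$ [17]. The RDT bounds of [19] match the replica symmetric predictions of [3, 7], and they were lowered in [20]. We have not found the certification question for committees in the literature.

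*Refutation and moment matching.* For random constraint satisfaction, the refutation threshold is governed by the number of uniform moments that a distribution on the satisfying assignments of one constraint can match [1, 11]. Our Theorem 1 is a Gaussian version of this principle. It combines moment testing [8], hidden direction instances [6], quiet planting [2], and the low-degree likelihood ratio [13].

The principle leaves a $d$-dimensional moment problem, and solving it is our main task. Matching Gaussian moments on a half-line appears in reliable learning; see, e.g., [5, Lemma 5.18]. Tiegel's lower bounds [22] concern intersections of unrestricted halfspaces on lifted inputs and do not cover the tree architecture.

*Sandwiching polynomials.* Polynomials that sandwich functions of $d$ halfspaces [8, 9, 10] yield certificates. The general bound of [10] gives the exponent $\widetilde O(d^5)$. Sandwiching with constant error cannot give an exponent $o(d)$. Indeed, for even $\nu=o(d)$, the Gauss–Hermite rule with $\nu+1$ nodes has an atom of order $\nu^{-1/2}$ at zero, so its $d$-fold product gives $K$ mass $1-o(1)$.

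**Our contributions:** ***(i)*** We determine the certification exponent exactly for $d=3$ and $d=5$. ***(ii)*** We show that it is $(1+o(1))\sqrt{\pi d/(2\ln2)}$ for large $d$. ***(iii)*** For every odd $d\ge3$, we show that certificates in the linear regime $m=\alpha n$ of [19] need degree $\Omega(n)$. Table 1 compares the thresholds with the capacity bounds.

**Table 1.** Number of patterns beyond which memorization fails, and beyond which failure can be certified.

| | Reference | $d=1$ | $d=3$ | $d=5$ | large $d$ |
|---|---|---|---|---|---|
| Fails | [19] (RDT) | $2n$ | $4.025n$ | $5.769n$ | $O(n\sqrt d)$ |
| Fails | [17, 20] | $2n$ | $3.43n$ | $4.03n$ | $O(n\log d)$ |
| Certifiably fails | this paper for $d\ge3$ | $2n$ (linear programming) | $n^{2+o(1)}$ | $n^{3+o(1)}$ | $n^{(1.505\ldots+o(1))\sqrt d}$ |

## 2 Technical analysis

We write $\gamma$ for the standard normal density and $h_a$ for the orthonormal Hermite polynomials. The operator $T_\rho$ multiplies Hermite components of total degree $a$ by $\rho^a$. Expectations and norms of functions are Gaussian unless stated otherwise, and $F_-=\max(-F,0)$.

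We use three standard facts. First, hypercontractivity [9a, Theorem 5.10] and Hölder's inequality give, for a complex polynomial $P$ of degree at most $k$ in any number of variables,
$$\|P\|_4\le3^{k/2}\|P\|_2,\qquad \|P\|_2\le3^k\|P\|_1. \tag{2}$$
Second, the Hermite coefficients $s_a$ of the sign function satisfy $\sum_a s_a^2q^a=\frac2\pi\arcsin q$, so
$$\sum_{a\ge1}\frac{s_a^2}{a}=\frac2\pi\int_0^1\frac{\arcsin q}{q}\,dq=\ln2. \tag{3}$$
Third, let $Y_1,\dots,Y_N$ be independent, centered, bounded by a fixed constant, and of variance at most $v$. For fixed $x,v>0$ and $k/N\to0$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_jY_j\Big|\ge x\sqrt{kN}\Big)\le2e^{-(1-o(1))kx^2/(2v)}. \tag{4}$$

For $d\ge3$, the cone $K$ contains every coordinate axis. Its convex hull is therefore $\mathbb R^d$, and linear multipliers certify nothing. We replace them with polynomials. Call a real polynomial $p$ on $\mathbb R^d$ a *dual polynomial* if it is nonzero and $p\ge0$ on $K$.

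> **Algebraic certification characterization:** If $p$ is a dual polynomial and $\max_{\mathbf z}\sum_{i}p(g(x_i,\mathbf z))<0$, then $X$ is not memorizable.

The relevant degrees are
$$\underline r(d)=\min\{r\in\mathbb N:\ \text{some dual polynomial of degree}\le2r\text{ has }\mathbb Ep\le0\},$$
$$\bar r(d)=\min\{r\in\mathbb N:\ \text{some dual polynomial of degree}\le2r\text{ has }\mathbb Ep<0\}.$$
Clearly $\underline r\le\bar r$. The proof of Lemma 3 shows that both are finite.

### 2.1 Determining the certification threshold via polynomial duality

> **Summary of the main steps:** 1) Characterizing the dual polynomials. 2) Determining the threshold from the dual. 3) Handling the dual. 4) Checking that the dual construction is tight.

#### 1) Characterizing the dual polynomials

**Lemma 1** (Parity and moment matching).

(a) Every dual polynomial has even degree, and its leading form is nonnegative on $\mathbb R^d$.

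(b) There is a bounded $L\ge0$, vanishing outside $K$, with $\mathbb E[Lp]=\mathbb Ep$ for all polynomials $p$ of degree less than $2\underline r(d)$.

*Proof.* (a) The leading form $P$ is nonnegative on the cone $K$. Since $K\cup(-K)=\mathbb R^d$, it suffices to exclude odd degree, in which case $P\le0$ on $-K$.

Write $P=g_1^aP_1$ with $P_1(0,\cdot)\not\equiv0$, so that $P_1(0,g')\ne0$ for a dense set of $g'\in\mathbb R^{d-1}$. If half the entries of such a $g'$ are positive and half are negative, then $P(\cdot,g')$ changes sign at $0$, so $a$ is odd. If all its entries are positive, then $P(\cdot,g')\ge0$, so $a$ is even. This is a contradiction.

(b) Consider the functionals $p\mapsto\mathbb E[Lp]$ on polynomials of degree less than $2\underline r$, where $L\ge0$ is bounded and vanishes outside $K$. They form a convex cone. If $\mathbb E$ were outside this cone, finite-dimensional separation would give $p\ne0$ with $\mathbb Ep\le0\le\mathbb E[Lp]$ for all such $L$. Since $K$ is the closure of its interior, $p$ would be a dual polynomial. By (a) its degree would be at most $2\underline r-2$, contradicting minimality. ∎

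#### 2) Determining the threshold from the dual

**Theorem 1** (Certification via dual polynomials). Fix an odd $d\ge3$.

(a) There is a constant $C$ such that, for $m\ge Cn^{\bar r(d)}\ln n$, a certificate of degree $O(\ln n)$ exists. It can be evaluated in $\operatorname{poly}(m,n)$ arithmetic operations.

(b) If $D\ge1$ and $mD^{\underline r(d)-1}=o(n^{\underline r(d)})$, no certificate of degree $D$ exists. In fact, the first condition in (1) forces $\mathbb Ef^2\ge1-o(1)$.

*Proof.* (a) Let $r=\bar r$, and let $p$ be a dual polynomial of degree at most $2r$ with $\mathbb Ep<0$. Write $p=\sum_j\pm q_j^2$ with $\deg q_j\le r$. Choose $\epsilon>0$ with $\mathbb Ep+\epsilon\sum_j\mathbb Eq_j^2<0$.

Let $\mathbf h(x)$ list the $N=\binom{n+r}{r}$ orthonormal Hermite polynomials of degree at most $r$ on $\mathbb R^n$. Put
$$Y_i=\frac{\mathbf h(x_i)\mathbf h(x_i)^T-I}{m},\qquad \Delta=\sum_{i\le m}Y_i .$$
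For every $\mathbf z$, the function $q_j(g(\cdot,\mathbf z))$ has degree at most $r$ and second moment $\mathbb Eq_j^2$. Thus $\|\Delta\|\le\epsilon$ implies $\sum_ip(g(x_i,\mathbf z))<0$ for all $\mathbf z$. With $l=\lceil\ln n\rceil$, the polynomial $f=\operatorname{tr}(\Delta/\epsilon)^{2l}$ is therefore at least $1$ on memorizable data.

The matrix Rosenthal inequality [15, Corollary 7.4] states that, for independent centered symmetric matrices and Schatten norms,
$$(\mathbb E\|\Delta\|_{S_{4l}}^{4l})^{\frac1{4l}}\le\sqrt{4l-1}\,\Big\|\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}\Big\|_{S_{4l}}+(4l-1)\Big(\sum_i\mathbb E\|Y_i\|_{S_{4l}}^{4l}\Big)^{\frac1{4l}}.$$
By (2), $\mathbb EY_i^2\preceq9^rNm^{-2}I$. Mehler's formula with parameter $1/n$ gives $|\mathbf h(x)|^2\le2n^re^{|x|^2/n}$, and the $L^{4l}$ norm of the right side is $O(n^r)$. The bound above is thus
$$O\Big(\sqrt{l\,n^r/m}+l\,n^rm^{-1+1/(4l)}\Big),$$
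which is at most $\epsilon e^{-r}$ when $C$ is large. Hence $\mathbb Ef^2\le N\,\mathbb E\operatorname{tr}(\Delta/\epsilon)^{4l}\le Ne^{-4lr}\to0$.

(b) Let $r=\underline r$, take $L$ from Lemma 1, and let the $\mathbf z^{(j)}$ be independent and uniform on the sphere. The function $\mathcal L(X)=\mathbb E_{\mathbf z}\prod_iL(g(x_i,\mathbf z))$ is a probability density supported on memorizable data. Therefore
$$1\le\mathbb E[\mathcal Lf]\le\|\mathcal L^{\le D}\|_2\|f\|_2,$$
where $\mathcal L^{\le D}$ is the projection of $\mathcal L$ onto degree at most $D$.

Let $q_j=\langle\mathbf z^{(j)},\mathbf z'^{(j)}\rangle$ for two independent draws of the weights. Let $\Phi(q)=\sum_{\mathbf a}\hat L(\mathbf a)^2q^{\mathbf a}$, where $\hat L$ denotes Hermite coefficients. By orthogonality, $\|\mathcal L^{\le D}\|_2^2$ is the expectation of the power series $\Phi(q)^m$ truncated at total degree $D$.

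The coefficients of $\Phi$ are nonnegative, and they vanish in degrees $1,\dots,2r-1$. For any $0<s\le1$, the truncation is thus at most
$$s^{-D}\exp\big(m\|L\|_2^2(s|q|)^{2r}\big).$$
Set $\beta=(m\|L\|_2^2D^{r-1})^{1/r}=o(n)$ and $s=\min(1,\sqrt{D/\beta}/|q|)$. Each of the two factors is then at most $e^{\beta|q|^2}$. The $q_j$ are independent, with even moments bounded by those of $N(0,1/\delta)$. Hence $\|\mathcal L^{\le D}\|_2^2\le(1-4\beta/\delta)^{-d/2}\to1$. ∎

#### 3) Handling the dual

We begin with the two smallest committees.

***Handling $d=3$:***

**Lemma 2** (Certification exponent; $d=3$). For every odd $d\ge3$, $\underline r(d)\ge2$. Moreover, $\underline r(3)=\bar r(3)=2$.

*Proof.* Suppose that $p$ is a dual polynomial of degree at most two with $\mathbb Ep\le0$. Let $G$ be standard normal and let $J$ be a uniform index. The vector $\sqrt d\,Ge_J$ lies in $K$ and has Gaussian first and second moments, so $p$ vanishes on every axis. Thus $p$ is a quadratic form with zero diagonal. It is nonnegative by Lemma 1, hence zero, a contradiction.

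For $d=3$, put
$$s=\frac{g_1+g_2+g_3}{\sqrt3},\qquad w_j=\sqrt3g_j-s,\qquad u=\frac16\sum_jw_j^2,\qquad \Pi=w_1w_2w_3,$$
and consider the quartic
$$p=(1-s)^2\Big(u+2s+\frac{15}{16}\Big)-\frac{(1-s)\Pi}{5}+\frac{u^2}{25}.$$
Here $s$ is standard normal and independent of $w$, the variable $u$ is exponential with mean one, and $\mathbb E\Pi=0$. So $\mathbb Ep=-\frac18+\frac2{25}<0$.

The $w_j$ are the real roots of $w^3-3uw-\Pi$. Hence $|\Pi|\le2u^{3/2}$, and their median $\mu$ satisfies $\mu^2\le u$. If $s\ge0$, then $p\ge0$, because $(1-s)^2u+u^2/25\ge\frac25|1-s|u^{3/2}$.

If $s=-\sigma<0$ and $g\in K$, then $\mu\ge\sigma$. So $u\ge\sigma^2$ and $-\Pi=\mu(3u-\mu^2)\ge2\sigma^3$. It follows that
$$p\ge(1+\sigma)^2\Big((1-\sigma)^2-\frac1{16}\Big)+\frac25(1+\sigma)\sigma^3.$$
For $\sigma\le3/4$ both terms are nonnegative. For $\sigma\ge3/4$ their sum is nonnegative, since $\frac25\sigma^3\ge\frac{1+\sigma}{16}$. ∎

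Together with Theorem 1(b), the first claim excludes certificates of degree $o(n)$ when $m=\alpha n$.

***Handling $d=5$:***

**Lemma 3** (Certification exponent; $d=5$). One has $\underline r(5)=\bar r(5)=3$.

*Proof.* The upper bound construction works for every $d$. It has the same form as the polynomials in covering radius bounds [23]. Put $t=\sum_jg_j/\sqrt d$ and $w=|g|^2-t^2$. These are independent, and $\mathbb Ew=d-1$.

If $g\in K$ and $t\le0$, Cauchy–Schwarz on the negative coordinates gives $dt^2\le\frac{d-1}2|g|^2$, that is, $w\ge\frac{d+1}{d-1}t^2$. Let $-a$ be the smallest zero of $h_r$. Then
$$p=\Big(\frac{h_r(t)}{t+a}\Big)^2\Big(w+\frac{d+1}{d-1}(2at+a^2)\Big)$$
is a dual polynomial of degree $2r$. By the $r$-point Gauss rule in $t$, its mean is a positive multiple of $d-1-\frac{d+1}{d-1}a^2$. This is negative for large $r$, so $\bar r(d)<\infty$. For $d=5$ and $r=3$ we have $a^2=3$, and it equals $-1/2$.

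For the lower bound, suppose that $p$ is a dual quartic on $\mathbb R^5$ with $\mathbb Ep\le0$, and let $P\ge0$ be its leading form. Let $V$ have two nonzero entries in uniformly random positions. Give them independent uniform signs, and let their squares be independent and uniform on $[2,3]$.

Then $V\in K$, and $\mathbb EV_1^2=1$, $\mathbb EV_1^4=38/15$, $\mathbb EV_1^2V_2^2=5/8$. With $\epsilon$ uniform on $\{\pm1\}^5$, comparing monomials gives
$$\mathbb Ep=\mathbb Ep(V)+\frac38\,\mathbb EP(\epsilon)+\frac{11}{120}\sum_jP(e_j).$$
All terms on the right are nonnegative, so $p$ vanishes on every coordinate 2-plane. Each monomial of $P$ therefore involves at least three variables and has an odd exponent. Thus $\mathbb EP=0$, so $P=0$, a contradiction. ∎

***Handling general (odd) $d$:*** We use dual polynomials of the form $q^2\sum_ju(g_j)$. Here $u$ lies above the sign function, and $q^2$ tilts the Gaussian measure toward negative votes. We first construct $u$.

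**Lemma 4** (Majorizing the sign). Fix an integer $A\ge1$. For even $\nu\to\infty$, there is a polynomial $u\ge\operatorname{sign}$ of degree at most $2\nu$ such that
$$\int(u(x)-\operatorname{sign}x)(1+x^{2A})\gamma(x)\,dx\le(1+o(1))\sqrt{\frac{\pi}{2\nu}}.$$

*Proof.* Take the Gauss rule with $\nu+1$ nodes for the even weight $W=(1+x^{2A})\gamma$. It is symmetric, and its node $0$ has weight
$$\lambda=\min_{\deg R\le\nu}\frac{\int R^2W}{R(0)^2}$$
by [21, Theorems 3.1.3 and 3.4.2]. The Chebyshev–Markov–Stieltjes construction [21, §3.411] gives a polynomial $u\ge\operatorname{sign}$ of degree at most $2\nu$ that equals $1$ at the nonnegative nodes and $-1$ at the others. The integral in the lemma then equals $\lambda$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1-\eta]$, and equal to $0$ on $[1,\infty)$. Using Laguerre polynomials, set
$$R(x)=\sum_{i\ge0}\chi(2i/\nu)L_i^{(-1/2)}(x^2/2).$$
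The functions $L_i^{(-1/2)}(x^2/2)$ are orthogonal for $\gamma$. Their squared norms and their values at zero both equal $\binom{2i}i4^{-i}\sim(\pi i)^{-1/2}$. Hence $\int R^2\gamma\le R(0)$ and $R(0)\ge(1-o(1))\sqrt{2(1-\eta)\nu/\pi}$.

Now sum by parts $A$ times, using $L_i^{(\beta)}=L_i^{(\beta+1)}-L_{i-1}^{(\beta+1)}$. This expresses $R$ through the functions $L_i^{(A-1/2)}(x^2/2)$, $i\le\nu/2$, with coefficients $O(\nu^{-A})$. These functions are orthogonal for $x^{2A}\gamma$, with squared norms $O(\nu^{A-1/2})$. So $\int x^{2A}R^2\gamma=O(\nu^{1/2-A})$, and $\lambda\le(1+o(1))/R(0)$. Let $\eta\to0$. ∎

**Theorem 2** (Certification exponent upper bound; general $d$). As $d\to\infty$,
$$\bar r(d)\le(1+o(1))\sqrt{\frac{\pi d}{2\ln2}}.$$

*Proof.* Fix $A$ and $\eta>0$. Put $\phi=\sum_{1\le a\le A}s_ah_a/a$ and $\sigma^2=\sum_{1\le a\le A}s_a^2/a$. Let $\nu$ be the least even integer above $(1+\eta)\sqrt{\pi d/8}/\sigma$, and take $u$ from Lemma 4. Define
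$$\varepsilon=\frac{\sqrt{\nu/d}}{\sigma},\qquad q_0(g)=\prod_{j\le d}\frac{1-\varepsilon\phi(g_j)}{\sqrt{1+\varepsilon^2\|\phi\|_2^2}}.$$
The function $\phi$ is odd, $\mathbb E[\phi\operatorname{sign}]=\sigma^2$, and $(1-\varepsilon\phi(x))^2\le(1+O(\varepsilon))(1+x^{2A})$. Hence
$$\mathbb E[q_0^2u(g_j)]\le(1+o(1))\sqrt{\frac\pi{2\nu}}-(2-o(1))\varepsilon\sigma^2\le-(\eta-o(1))\sqrt{\frac\pi{2\nu}}. \tag{5}$$

The squared Hermite coefficients of $q_0$ form a product probability distribution. Under it, the total degree is a sum of independent variables in $[0,A]$, with mean at most $d\varepsilon^2\sigma^2=\nu$. Let $q$ be the projection of $q_0$ onto degree at most $(1+\eta)\nu$. Chernoff's bound gives $\|q-q_0\|_2\le e^{-c\nu}$ for some $c=c(A,\eta)>0$.

Both $q$ and $q_0$ have degree at most $A$ in each variable, and $|\mathbb E[uh_ah_b]|=O(1)$ for $a,b\le A$ by Lemma 4. Replacing $q_0$ by $q$ thus changes the left side of (5) by $O(e^{-c\nu})$. So $p=q^2\sum_ju(g_j)$ has negative mean for large $d$.

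On $K$ we have $\sum_ju(g_j)\ge1$, so $p$ is a dual polynomial. Hence $\bar r(d)\le(2+\eta)\nu+1$. Let $d\to\infty$, then $\eta\to0$ and $A\to\infty$, and use (3). ∎

#### 4) Checking that the dual construction is tight

We now show that no dual polynomial does asymptotically better. The following picture guides the proof.

A polynomial of degree $k$ can shift the vote total by $v\sqrt d$ and oscillate at frequency $\omega$ only if $\omega^2+v^2/\ln2\le2k$. Beyond this limit, it cannot notice that the fields have been rounded to the lattice $(2\pi/\omega)\mathbb Z$. Rounding creates zeros, which count as positive and are worth $\sqrt{2\pi}\,d/\omega$ votes. This cancels the shift when $\omega v=\sqrt{2\pi d}$. On that curve, $\omega^2+v^2/\ln2\ge2\sqrt{2\pi d/\ln2}$.

The next lemma makes the first of these statements precise. It is a high-dimensional $L^1$ relative of the restricted range inequalities of Mhaskar and Saff [16]. The complex curves in its proof are modeled on the extremal ellipses of pluripotential theory [14].

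**Lemma 5** (Vote shift versus frequency). Let $Q(\xi,y)$ be a complex polynomial of total degree at most $k$ on $\mathbb R\times\mathbb R^N$, where $k\ge1$. Assume that $\mathbb E_y|Q(\xi,y)|\le Be^{\xi^2/2}$ for all real $\xi$.

(a) For $|\xi|\ge5\sqrt k$, one has $e^{-\xi^2/2}\mathbb E_y|Q(\xi,y)|\le Be^{-\xi^2/4}$.

(b) Fix an odd $\tau:\mathbb R\to[-1,1]$ whose Hermite coefficients satisfy $\sum_{a\ge1}\tau_a^2/a\le\ln2$. Fix $b_1>0$ and $b_2\ge0$ with $b_1^2+b_2^2/\ln2>2$. There is $c=c(\tau,b_1,b_2)>0$ such that, whenever $k\ge1/c$, $N/k\ge1/c$, and $|\xi|\ge b_1\sqrt k$,
$$e^{-\xi^2/2}\,\mathbb E_y\Big[|Q(\xi,y)|\,\mathbf 1\Big\{\Big|\sum_j\tau(y_j)\Big|\ge b_2\sqrt{kN}\Big\}\Big]\le Be^{-c\xi^2}.$$

*Proof.* Take $B=1$, and write $Q=\sum_{i=0}^k(\xi/\sqrt k)^iQ_i(y)$ with $\deg Q_i\le k-i$. A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ has coefficients at most $3^k$, by Bernstein's lemma and Cauchy's estimate. By duality, the same holds for $L^1$-valued polynomials. So $\|Q_i\|_1\le3^ke^{k/2}$, and (2) gives
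$$\sum_i\|Q_i\|_2\le30^k,\qquad\|Q(\xi,\cdot)\|_2\le\big(30\max(1,|\xi|/\sqrt k)\big)^k. \tag{6}$$
Since $30x\le e^{x^2/4}$ for $x\ge5$, this proves (a).

For (b), put $\zeta_0=\xi/\sqrt k$, $\varepsilon=\sqrt{k/N}$, and $Z=\sum_j\tau(y_j)/\sqrt{kN}$. By (a), it suffices to prove a bound exponentially small in $k$ for $b_1\le|\zeta_0|\le5$. Since $\tau$ may be replaced by $-\tau$, it suffices to treat the event $Z\le-b_2$.

*(i) Choosing the parameters.* For $t>0$, put $\lambda=tb_2/\ln2$ and
$$\Xi=t-\frac{b_1^2}2\tanh t-\lambda b_2+\frac{\lambda^2}2\Big(1+\frac{\ln2}t\Big)=t\Big(1-\frac{b_1^2}2-\frac{b_2^2}{2\ln2}\Big)+O(t^2).$$
Fix $t$ so small that $\Xi<0$ and $\lambda\le1$, and set $\eta=-\Xi/5$. For complex $z\ne0$, define
$$\theta_a(z)=\frac{\lambda\tau_a}{\sinh at}\Big(\cosh at-\frac{z^a+z^{-a}}2\Big),\qquad\zeta(z)=\zeta_0\frac{z+z^{-1}}{2\cosh t}.$$
These functions are real on $|z|=1$. They satisfy $\theta_a(e^t)=0$ and $\zeta(e^t)=\zeta_0$.

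Smooth compactly supported functions orthogonal to $h_0,\dots,h_{a-1}$ are dense in the orthogonal complement of these polynomials. First choose $A$ large. Then, for $1\le a\le A$, choose such a real function $\psi_a$ close to $h_a$. With $\psi_z=\sum_{a\le A}\theta_a(z)\psi_a$, we can arrange that
$$\|\psi_a\|_2\le2,\qquad\Big\|\tau-\sum_{a\le A}\tau_a\psi_a\Big\|_2^2\le\frac{\eta^2}{50},\qquad\|\psi_z\|_2^2\le\sum_{a\le A}\theta_a(z)^2+\eta\ \text{ on }|z|=1.$$
From here on, sums over $a$ run from $1$ to $A$.

The function $v_a(x)=-\gamma(x)^{-1}\int_{-\infty}^x\psi_a\gamma$ is smooth and compactly supported, and $\psi_a=xv_a-v_a'$. Integration by parts gives $\mathbb E[v_ah_b']=\mathbb E[\psi_ah_b]$ and $\mathbb E[v_av_b+v_a'v_b']=\mathbb E[\psi_a\psi_b]$.

Put $Z_a=\sum_j\psi_a(y_j)/\sqrt{kN}$. Let $\mathcal G$ be the event that, for all $a,b\le A$,
$$|Z_a|\le15,\qquad\Big|Z-\sum_a\tau_aZ_a\Big|\le\eta,\qquad\Big|\frac1N\sum_j(v_av_b+v_a'v_b')(y_j)-\mathbb E[\psi_a\psi_b]\Big|\le\sqrt\varepsilon.$$
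By (4) and Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le e^{-20k}$ for large $k$ and small $\varepsilon$. By (6), the contribution of $\mathcal G^c$ is at most $150^ke^{-10k}\le e^{-k}$.

*(ii) A holomorphic family.* For fixed $y$, the function
$$\sum_a\Big(\theta_a(z)Z_a+\frac{\theta_a(z)^2}2\Big)+\frac{\zeta(z)^2}2$$
has the form $c_0+\sum_{i\ge1}c_i(z^i+z^{-i})$ with finitely many real coefficients. On $|z|=1$ it equals the real part of $\Lambda(z)=c_0+2\sum_{i\ge1}c_iz^{-i}$. On $\mathcal G$, there is a constant $C_1$ with $|\Lambda(z)|\le C_1$ for all $|z|\ge1$. Expanding the squares gives
$$\Lambda(e^t)=\lambda\sum_a\tau_aZ_a+\frac{\lambda^2}2\sum_a\tau_a^2\coth at+\frac{\zeta_0^2}2(1-\tanh t). \tag{7}$$
Let $v_z=\varepsilon\sum_a\theta_a(z)v_a$ act on each coordinate. Then
$$\Gamma(z)=\mathbf 1_{\mathcal G}\,z^{-k}e^{-k\Lambda(z)}\,Q\big(\sqrt k\,\zeta(z),\,y+v_z(y)\big)$$
is holomorphic on $\mathbb C\setminus\{0\}$, with values in $L^1$. We bound it on two circles.

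*(iii) The unit circle.* For $|z|=1$ and small $\varepsilon$, the map $x\mapsto x+v_z(x)$ is a diffeomorphism of $\mathbb R$. Thus $\mathbb E[J_z(y)F(y+v_z(y))]=\mathbb EF$ for every $F\ge0$, where
$$J_z(y)=\prod_j(1+v_z'(y_j))\,e^{-y_jv_z(y_j)-v_z(y_j)^2/2}.$$
On $\mathcal G$, for small $\varepsilon$,
$$\ln J_z=-\sum_j\Big(\varepsilon\psi_z+\frac{v_z^2+v_z'^2}2\Big)(y_j)+O(N\varepsilon^3)\ge-k\sum_a\Big(\theta_aZ_a+\frac{\theta_a^2}2\Big)-\eta k.$$
So $|e^{-k\Lambda(z)}|\le e^{\eta k}e^{-k\zeta(z)^2/2}J_z$ on $\mathcal G$. The hypothesis on $Q$ now gives $\|\Gamma(z)\|_1\le e^{\eta k}$.

*(iv) A large circle.* Fix $R>\max(8,e^t)$, let $|z|=R$, and take $\varepsilon$ small in terms of $R$. The constants $C_2$ and $C_3$ below do not depend on $R$. Define a linear operator on $L^2(\gamma)$ by $\mathcal Ah_b=R^{-b}h_b(\cdot+v_z)$. Taylor's formula reads
$$h_b(x+v)=\sum_{i=0}^b\binom bi^{1/2}\frac{v^i}{\sqrt{i!}}\,h_{b-i}(x).$$
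Hence $\|h_b(\cdot+v_z)\|_2\le2^b$, and the terms with $i\ge2$ have total norm at most $2^b\|v_z\|_\infty^2$. For $F$ of mean zero, it follows that $\|\mathcal AF\|_2^2\le\|F\|_2^2/15$ and
$$|\mathbb E\mathcal AF|\le\varepsilon\sum_a|\theta_a(z)|\,\big|\mathbb E[\psi_aT_{1/R}F]\big|+\|v_z\|_\infty^2\|F\|_2\le C_2\varepsilon\|F\|_2.$$
The last step uses $|\theta_a(z)|=O(R^a)$ and $\|T_{1/R}\psi_a\|_2\le2R^{-a}$.

Since $\mathcal A1=1$, these two bounds give $\|\mathcal A\|^2\le1+2C_2^2\varepsilon^2$. Thus $\|\mathcal A^{\otimes N}\|\le e^{C_2^2k}$. As $Q_i(y+v_z(y))=\mathcal A^{\otimes N}T_RQ_i$, we obtain
$$\|Q_i(y+v_z(y))\|_2\le e^{C_2^2k}R^{k-i}\|Q_i\|_2.$$
Now $|\zeta(z)|\le5R$, so the powers of $R$ cancel against $z^{-k}$. By (6),
$$\|\Gamma(z)\|_1\le150^ke^{(C_1+C_2^2)k}=:e^{C_3k}.$$

*(v) Interpolating.* Choose $R$ with $tC_3/\ln R\le\eta$. Hadamard's three circles theorem, applied after any norm-one functional on $L^1$, gives $\|\Gamma(e^t)\|_1\le e^{2\eta k}$. On $\mathcal G\cap\{Z\le-b_2\}$, equation (7) and the bound $\coth x\le1+1/x$ give
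$$t+\Lambda(e^t)-\zeta_0^2/2\le\Xi+\eta.$$
This event therefore contributes at most $e^{(\Xi+3\eta)k}=e^{-2\eta k}$. ∎

We can now carry out the rounding argument. It uses Poisson summation, as in the theory of Beurling–Selberg majorants [24].

**Theorem 3** (Sharp certification exponent; general $d$). Fix $0<\kappa<\sqrt{2\pi/\ln2}$. For all sufficiently large odd $d$, every dual polynomial of degree at most $\kappa\sqrt d$ has positive mean. Together with Theorem 2, this gives:

> **Certification exponent of the 1-hidden layer TCM:**
> $$\lim_{d\to\infty}\frac{\underline r(d)}{\sqrt d}=\lim_{d\to\infty}\frac{\bar r(d)}{\sqrt d}=\sqrt{\frac{\pi}{2\ln2}}\approx\mathbf{1.505}.$$

*Proof.* Let $k=\lfloor\kappa\sqrt d\rfloor$, and let $p$ be a dual polynomial of degree at most $k$ with $\|p\|_2=1$. All estimates below are uniform in $p$. We will find a conditional expectation of $p$ whose negative part is negligible.

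*(i) Choosing the parameters.* Let $\eta>0$ be small, with $4/\eta$ an integer. For $b\in\{0,\eta,\dots,4-\eta\}$, put
$$\omega_b=\frac{\sqrt{2\pi}}{\kappa(b+3\eta)}.$$
Then $\omega_b^2+(b+3\eta)^2/\ln2\ge2\sqrt{2\pi/\ln2}/\kappa>2$. Since $b<4$, we can fix $\eta$ and then $\vartheta\in(0,1)$ so that
$$(\vartheta\omega_b)^2+(\vartheta b)^2/\ln2>2\quad\text{for all these }b. \tag{8}$$

Let $(g_j,y_j)$, $j\le d$, be independent standard Gaussian pairs with correlation $\rho$. Put $\tau(y_j)=\mathbb E[\operatorname{sign}g_j\mid y_j]$. Its Hermite coefficients are $\rho^as_a$, so Lemma 5 applies to it by (3). Fix $\rho\in(1/2,1)$ so close to $1$ that $\mathbb E(\operatorname{sign}g_1-\tau(y_1))^2<\eta^2/20$. Let $\gamma_\rho$ be the density of $N(0,1-\rho^2)$.

*(ii) Choosing the conditioning.* For $S\subseteq\{1,\dots,d\}$, put $F_S=\mathbb E[p(g)\mid g_S,y_{S^c}]$. This is a polynomial of degree at most $k$, with $\|F_S\|_2\le1$. Since $F_\emptyset=T_\rho p$, inequality (2) gives $\|F_\emptyset\|_1\ge6^{-k}$.

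Choose $S$ to maximize $2^{-|S|}\|F_S\|_1$. Write $U=S^c$ and $M=\|F_S\|_1$. Then
$$|S|\le3k,\qquad M\ge6^{-k},\qquad\|F_{S\cup J}\|_1\le2^{|J|}M\quad\text{for all }J\subseteq U. \tag{9}$$
As $\mathbb Ep=M-2\mathbb E(F_S)_-$, it suffices to prove that $\mathbb E(F_S)_-=o(M)$.

Put $Z=\sum_{j\in U}\tau(y_j)/\sqrt{kd}$. By Hoeffding's inequality, $\mathbb P(Z\le-4)\le e^{-8k}$, so this event contributes at most $e^{-4k}=o(M)$. Its complement is covered by the finitely many events
$$\mathcal E_0=\{Z>-\eta\},\qquad\mathcal E_b=\{-b-\eta<Z\le-b\}\quad(b>0).$$
Fix $b$, and put $\omega=\omega_b\sqrt k$. Poisson summation gives
$$\widetilde F:=\sum_{x\in(\frac{2\pi}\omega\mathbb Z)^U}p(g_S,x)\prod_{j\in U}\frac{2\pi}\omega\gamma_\rho(x_j-\rho y_j)=F_S+\sum_{\ell\in\mathbb Z^U\setminus\{0\}}E_\ell, \tag{10}$$
where $E_\ell=\mathbb E[p(g)e^{\mathrm i\omega\langle\ell,g_U\rangle}\mid g_S,y_U]$. We show that $\widetilde F_-$ and $\sum_{\ell\ne0}|E_\ell|$ both have integral $o(M)$ over $\mathcal E_b$.

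*(iii) The lattice sum is almost nonnegative.* Let $\mathsf m$ be the measure on $\frac{2\pi}\omega\mathbb Z\times\mathbb R$ with density $\frac{2\pi}\omega\gamma_\rho(x-\rho y)\gamma(y)$. Its mass is $\sum_{l\in\mathbb Z}e^{-\omega^2l^2/2}=1+o(1/d)$. It is invariant under $(x,y)\mapsto(-x,-y)$, and it converges weakly to the law of $(g_1,y_1)$.

Count $x=0$ as a positive vote, and set $Y_j=\operatorname{sign}x_j-\tau(y_j)$. Under the normalized product measure $\mathsf m^{\otimes U}$, the $Y_j$ have variance at most $\eta^2/20$ for large $d$. By symmetry, their mean is the probability of $x=0$, which is $(1+o(1))\sqrt{2\pi}/\omega$. Their sum thus has mean $(b+3\eta+o(1))\sqrt{kd}$. By (4),
$$\mathsf m^{\otimes U}\Big(\sum_{j\in U}Y_j\le(b+2\eta)\sqrt{kd}\Big)\le e^{-8k}.$$
On $\mathcal E_b$ and outside this exceptional set, $\sum_{j\in U}\operatorname{sign}x_j>\eta\sqrt{kd}>|S|$. There $(g_S,x)\in K$, so $p(g_S,x)\ge0$.

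To control the exceptional set, we bound the second moment of $p$ on the lattice. The Hermite expansion of $e^{\mathrm i\langle\xi,g\rangle}$ and (2) give
$$\big|\mathbb E[p^2e^{\mathrm i\langle\xi,g\rangle}]\big|\le3^ke^{-|\xi|^2/2}\Big(\sum_{a=0}^{2k}\frac{|\xi|^{2a}}{a!}\Big)^{1/2}\le6^ke^{-|\xi|^2/4}.$$
By Poisson summation, $\mathbb E_{g_S}\int p^2\,d\mathsf m^{\otimes U}\le(1+o(1))6^k$. Cauchy–Schwarz now yields
$$\mathbb E[\widetilde F_-\mathbf 1_{\mathcal E_b}]=O(6^{k/2}e^{-4k})=o(6^{-k})=o(M). \tag{11}$$

*(iv) The oscillating terms are negligible.* Fix $\ell\ne0$ with support $J$, and note that $|J|\le|\ell|^2$. Put $\xi_0=\omega|\ell|$, $y'=y_{U\setminus J}$, and $N=|U\setminus J|$.

Let $g_*$ and $y_*$ be the components of $g_J$ and $y_J$ along $\ell/|\ell|$. Let $w$ consist of $g_S$ and the part of $g_J$ orthogonal to $\ell$. Then $F_{S\cup J}$ is a polynomial in the independent Gaussian variables $g_*,w,y'$. Define
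$$\widehat F(\xi)=\int F_{S\cup J}(g_*,w,y')\,e^{\mathrm i\xi g_*}\gamma(g_*)\,dg_*.$$
For fixed $w$, the function $e^{\xi^2/2}\widehat F(\xi)$ is a polynomial of degree at most $k$ in $(\xi,y')$. It satisfies the hypothesis of Lemma 5 with $B=\mathbb E[|F_{S\cup J}|\mid w]$. We distinguish two cases.

- If $|J|\le k$, let $\mathcal E'=\{|\sum_{j\in U\setminus J}\tau(y_j)|\ge\vartheta b\sqrt{kN}\}$. For large $d$ this event contains $\mathcal E_b$, because $k=o(\sqrt{kd})$. Since $N\ge d-4k$, Lemma 5(b) applies by (8), with $b_1=\vartheta\omega_b$ and $b_2=\vartheta b$.
- If $|J|>k$, let $\mathcal E'$ be the whole space. Now $\vartheta\xi_0\ge\vartheta\omega_bk\ge5\sqrt k$ for large $d$, so Lemma 5(a) applies.

In both cases, averaging over $w$ and using (9) gives
$$\mathbb E[|\widehat F(\xi)|\mathbf 1_{\mathcal E'}]\le2^{|J|}M\times\begin{cases}e^{-c\xi_0^2},&|\xi|\ge\vartheta\xi_0,\\1,&\text{otherwise}.\end{cases} \tag{12}$$
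Here and below, the positive constants do not depend on $d$ or $\ell$.

Let $H=\mathbb E[p(g)e^{\mathrm i\xi_0g_*}\mid w,y_U]$, so that $E_\ell=\mathbb E[H\mid g_S,y_U]$. The variable $H$ depends only on $(w,y',y_*)$. Fourier inversion of $\gamma_\rho(y_*-\rho g_*)$ gives
$$\gamma(y_*)H=\frac1{2\pi}\int\widehat F(\xi_0+\rho\theta)\,e^{-\mathrm i\theta y_*-(1-\rho^2)\theta^2/2}\,d\theta.$$
If $|\xi_0+\rho\theta|<\vartheta\xi_0$, then $|\theta|\ge(1-\vartheta)\xi_0$. So (12) implies, for every $y_*$,
$$\gamma(y_*)\,\mathbb E_{w,y'}[|H|\mathbf 1_{\mathcal E'}]\le C\,2^{|J|}e^{-c'\xi_0^2}M.$$
Integrate this over $|y_*|\le k|\ell|$. Since $\|H\|_2\le1$, the remaining values of $y_*$ contribute at most $2e^{-k^2|\ell|^2/4}$. Using $\xi_0^2=\omega_b^2k|\ell|^2$ and $M\ge6^{-k}$, we find, for large $d$,
$$\mathbb E[|E_\ell|\mathbf 1_{\mathcal E_b}]\le\mathbb E[|H|\mathbf 1_{\mathcal E'}]\le e^{-c''k|\ell|^2}M.$$
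The sum over $\ell\ne0$ is at most $\big((\sum_{l\in\mathbb Z}e^{-c''kl^2})^d-1\big)M=o(M)$. Together with (10) and (11), this proves $\mathbb E(F_S)_-=o(M)$. Hence $\mathbb Ep>0$. ∎

Theorem 1 converts Lemmas 2 and 3 and Theorem 3 into the last row of Table 1. The moment statement in the abstract also follows. Lemma 1(b) gives a distribution on the interior of $K$ that matches all Gaussian moments of order below $2\underline r(d)$. A dual polynomial with negative mean prevents any distribution on $K$ from matching them through order $2\bar r(d)$.

## 3 Conclusion

We asked when the failure of a treelike sign committee to memorize a Gaussian data set can be certified from that data set. For one neuron this is possible right above the capacity. In the low-degree model, three neurons already need $n^{2+o(1)}$ patterns, although their capacity is below $4.025n$. Five neurons need $n^{3+o(1)}$ patterns, and for large $d$ the exponent is asymptotic to $\sqrt{\pi d/(2\ln2)}$.

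Our lower bounds are unconditional for polynomial certificates. For arbitrary efficient algorithms they are evidence of hardness, not a proof, and a matching sum-of-squares lower bound would be of interest. We proved $\underline r(d)=\bar r(d)$ for $d=3,5$ and showed that the ratio tends to one, but we do not know whether equality holds for every $d$. Other activations, nonzero thresholds, and certification of a positive fraction of errors lead to related moment problems that we have not addressed.

## References

[1] S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[2] A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[3] E. Barkai, D. Hansel, and H. Sompolinsky. Broken symmetries in multilayered perceptrons. *Phys. Rev. A*, 45:4146, 1992.

[4] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, EC-14:326–334, 1965.

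[5] I. Diakonikolas, G. Iakovidis, D. M. Kane, and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

[6] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[7] A. Engel, H. M. Köhler, F. Tschepke, H. Vollmayr, and A. Zippelius. Storage capacity and learning algorithms for two-layer neural networks. *Phys. Rev. A*, 45:7590, 1992.

[8] A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.

[9] P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman. Fooling functions of halfspaces under product distributions. *CCC*, 2010.

[9a] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] A. R. Klivans, K. Stavropoulos, and A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

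[11] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[12] P. K. Kothari, S. S. Vempala, A. S. Wein, and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023. arXiv:2303.00252.

[13] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[14] M. Lundin. The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$. *Michigan Math. J.*, 32, 1985.

[15] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42:906–945, 2014.

[16] H. N. Mhaskar and E. B. Saff. Where does the $L^p$-norm of a weighted polynomial live? *Trans. Amer. Math. Soc.*, 303, 1987.

[17] G. J. Mitchison and R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 60:345–365, 1989.

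[19] M. Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer – RDT based upper bounds. arXiv:2312.08244, 2023.

[20] M. Stojnic. Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks. arXiv:2312.08257, 2023.

[21] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[22] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024. arXiv:2402.15995.

[23] A. Tietäväinen. An upper bound on the covering radius as a function of the dual distance. *IEEE Trans. Inform. Theory*, 36, 1990.

[24] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
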